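\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\gmed}{\gamma_{\mathrm{med}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Spanning Tree Preconditioners for Cell Packings with Substrate Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every time step of an off-lattice cell-based model requires a solve with the friction matrix, a block Laplacian shifted by substrate friction. Steinman and Buttensch\"on precondition this matrix with a maximum spanning tree, and their bounds do not use the shift. We keep the shift and ask how well the best spanning tree can do. We consider three-dimensional packings of $n$ cells with bounded density and contact range, friction anisotropy $\kappa$, and ratio $\rho\ge1$ of cell-cell friction to uniform substrate friction. For solid packings, whose contact network resembles a cube at large scales, we construct a tree with condition number $O(\kappa\min(n,\rho)^{2/3})$. For bounded $\kappa$, this is optimal up to a constant among all zero-fill preconditioners supported on the collision graph. In particular, the best spanning tree for the Laplacian of the cubic grid has condition number $\Theta(n^{2/3})$, while we show that trees of polylogarithmic average stretch cannot do better than $n^{1-o(1)}$. For arbitrary packings and contact areas, we obtain $O(\kappa\rho^{3/4}\log^2 2\rho)$ and prove that the exponent $3/4$ is sharp. The maximum spanning tree can be no better in order than no preconditioner, even on a nearly perfect close packing.
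\end{abstract}

\maketitle

\section{Introduction}

Off-lattice models describe a tissue as a collection of soft particles whose motion is dominated by friction. A cell rubs against the cells it touches and against the surrounding medium. Its velocity is therefore coupled to those of its neighbors, and each time step requires the solution of a sparse positive definite system $\Gamma\mathbf v=\mathbf F$.

Steinman and Buttensch\"on \cite{SB} observed that $\Gamma$ is the block Laplacian of the collision graph, and they preconditioned it with a maximum spanning tree (MST) of that graph. For $n$ cells and $m$ contacts, they bound the condition number by $O(\kappa mn)$, where $\kappa$ is the largest condition number of a contact matrix. An early step of their analysis removes the substrate friction. Yet their benchmarks depend visibly on this term, and it alone already gives a bound that is independent of $n$. If $\rho$ is the ratio of cell-cell to substrate friction, then $\Gamma$ has condition number $O(\kappa\rho)$ with no preconditioner at all.

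For a large simulation, the relevant question is thus how the condition number grows with $\rho$. Can a spanning tree improve on the first power, and what is the best possible exponent? We show that the answer is $2/3$ for solid packings and $3/4$ for packings in general.

\subsection{Tree Preconditioners}

A tree preconditioner is factored and applied in linear time. If it has condition number $\Lambda$, the conjugate gradient method reduces the error by a fixed factor in $O(\sqrt\Lambda)$ iterations. The use of trees goes back to Vaidya \cite{Vaidya,Bern}. Boman and Hendrickson \cite{BH} noticed that $\Lambda$ is at most the total stretch of the tree. Successive improvements in low-stretch trees \cite{EEST,AN} have recently reached the optimal average stretch $O(\log n)$ \cite{Haj}. For packings, the best bound we know from earlier work is therefore $O(\kappa\min(\rho,n\log n))$.

Stretch cannot certify a sublinear bound, since the total stretch is at least $n-1$. We show that on the cubic lattice this reflects a real defect of low-stretch trees. The optimal tree has a different shape: it branches radially from a root. The table lists our bounds, and Section~\ref{sec:prelim} defines the classes of packings.

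\begin{center}\small
\begin{tabular}{lllc}
Packing & Preconditioner & Condition number & Theorem\\ \hline
solid & radial tree & $O(\kappa\min(n,\rho)^{2/3})$ & \ref{thm:solid}\\
solid & any zero-fill subgraph & $\Omega(\min(n,\rho)^{2/3})$ & \ref{thm:fill}\\
arbitrary & best tree & $O(\kappa\rho^{3/4}\log^22\rho)$ & \ref{thm:general}\\
a porous example & any tree & $\Omega(\rho^{3/4})$ & \ref{thm:porous}\\
close, $\gamma_\perp\ge\gamma_\parallel$ & any tree & $\Omega(\kappa\min(n,\rho)^{2/3})$ & \ref{thm:close}\\
the same, with stronger & MST & $\Omega(\kappa\min(n^{2/3},\rho))$ & \ref{thm:close}\\
\quad contacts within layers\\
cubic lattice & average stretch $\sigma$ & $\Omega(\min(n,\rho^{3/4})/\sigma^6)$ & \ref{thm:stretch}
\end{tabular}
\end{center}

\subsection{Outline}

Section~\ref{sec:prelim} describes the model and reduces the problem to scalar inequalities. Section~\ref{sec:radial} constructs the radial tree and proves our main bound for solid packings. Section~\ref{sec:general} treats arbitrary packings. In Section~\ref{sec:bench}, we prove the lower bounds, mostly on explicit configurations. Section~\ref{sec:disc} relates the results to earlier work and states their limitations. Two geometric lemmas are proved in Appendix~\ref{app}.

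\section{Preliminaries}\label{sec:prelim}

Fix $K\ge1$. The constants $c,C>0$, and those hidden in $O$, $\Omega$, and $\asymp$, depend only on $K$ and on any displayed subscript.

\begin{definition}[Packing]
A packing is a connected graph $G=(V,E)$ on $n$ points of $\R^3$, called cells, with contact areas $a_e\in(0,1]$ on its edges. Cells are at least $1/K$ apart, and adjacent cells are at most $K$ apart.
\end{definition}

A packing has maximum degree $\Delta=O(1)$, and at most $Cr^3$ cells lie within $r\ge1$ steps of any cell. Connectivity is only a convenience, since components can be treated separately. We write $\partial S$ for the set of edges leaving $S$ and $a(\partial S)$ for their total area. An edge is \emph{firm} if $a_e\ge1/K$.

\begin{definition}[Solid packing]
A packing is solid, with side $N\ge1$, if there is a map $\phi\colon V\to[0,N]^3$ such that
\begin{enumerate}
\item every point of the cube is within distance $K$ of $\phi(V)$;
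\item $|\phi(i)-\phi(j)|\le K$ for every edge $ij$; and
\item any two cells $i,j$ are joined by a path of at most $K(1+|\phi(i)-\phi(j)|)$ firm edges.
\end{enumerate}
\end{definition}

The map $\phi$ allows for other overall shapes, such as a ball. A unit ball contains the images of $O(1)$ cells, and $n\asymp N^3$. We use two examples.
\begin{itemize}
\item The \emph{cubic lattice} is the grid $\{1,\dots,N\}^3$ with all areas equal to $1$.
\item For a \emph{close packing}, take unit vectors $\mathbf b_1,\mathbf b_2,\mathbf b_3$ at mutual angles of $60^\circ$ and the points $\sum z_i\mathbf b_i$ with $z\in\{1,\dots,N\}^3$, $N\ge2$. Join points at distance $1$, move each point by at most $1/100$, and assign any areas in $[1/K,1]$.
\end{itemize}

As in \cite{SB}, an edge $e$ with unit direction $\mathbf u_e$ has the friction matrix
\[
W_e=a_e\bigl(\gamma_\parallel\,\mathbf u_e\mathbf u_e^T+\gamma_\perp(I-\mathbf u_e\mathbf u_e^T)\bigr),
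\]
and every cell has substrate friction $\gmed I$. Let $\gmin$ and $\gmax$ be the smaller and larger of $\gamma_\parallel,\gamma_\perp>0$, and put
\[
\kappa=\gmax/\gmin,\qquad \rho=\gmin/\gmed .
\]
We assume throughout that $1\le\rho<\infty$. For a spanning subgraph $H$, define $\Gamma_H$ and the scalar energy $\mathcal E_H$ by
\[
\mathbf x^T\Gamma_H\mathbf x=\sum_{ij\in H}(\mathbf x_i-\mathbf x_j)^TW_{ij}(\mathbf x_i-\mathbf x_j)+\gmed\|\mathbf x\|^2,\qquad
\mathcal E_H(x)=\sum_{ij\in H}a_{ij}(x_i-x_j)^2 .
\]
Then $\Gamma=\Gamma_G\succeq\Gamma_H$, and the two forms agree on constant velocity fields. The condition number of the preconditioned system is therefore
\[
\Lambda(H)=\lambda_{\max}(\Gamma_H^{-1}\Gamma).
\]
Adding edges cannot increase $\Lambda$, so a bound for a forest gives a bound for a spanning tree. The empty forest corresponds to no preconditioning and has $\Lambda\le C\kappa\rho$.

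\begin{lemma}\label{lem:scalar}
Let $T$ be a spanning forest.
\begin{enumerate}
\item If $\mathcal E_G(x)\le\alpha\,\mathcal E_T(x)+\beta\|x\|^2$ for all $x$, then $\Lambda(T)\le1+\kappa\max(\alpha,\beta\rho)$.
\item For any finite family of functions $f\colon V\to\R$, not all zero,
\[
\Lambda(T)\ge\frac{\sum_f\mathcal E_G(f)}{\sum_f\bigl(\mathcal E_T(f)+\|f\|^2/\rho\bigr)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use $a_e\gmin I\preceq W_e\preceq a_e\gmax I$ and apply the hypothesis to each coordinate. For (2), sum both quadratic forms over the fields $f\otimes\mathbf e_b$, where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are the coordinate vectors. This replaces $W_e$ by its trace $a_e(\gamma_\parallel+2\gamma_\perp)$ and $\gmed$ by $3\gmed\le(\gamma_\parallel+2\gamma_\perp)/\rho$.
\end{proof}

Give each edge the length $1/a_e$. The \emph{stretch} of $e=ij$ in a spanning tree $T$ is $a_ed_T(i,j)$. The Cauchy--Schwarz inequality gives
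\begin{equation}\label{eq:path}
(x_i-x_j)^2\le d_T(i,j)\,\mathcal E_{\text{path from $i$ to $j$}}(x),
\end{equation}
so $\mathcal E_G$ is at most the total stretch times $\mathcal E_T$.

The following two lemmas are proved in Appendix~\ref{app}. The second allows us to design a tree without worrying about a bounded amount of overlap.

\begin{lemma}\label{lem:iso}
In a solid packing, $a(\partial S)\ge c|S|^{2/3}$ whenever $|S|\le n/2$.
\end{lemma}

\begin{definition}[Drawing]
An $A$-drawing of a graph $H$ in $[0,L]^3$ is a map $\psi$ from its vertices to the cube such that adjacent vertices land within distance $A$ and at most $A$ vertices land in any unit ball. It is dense if every point of the cube is within distance $A$ of a vertex.
\end{definition}

\begin{lemma}[wiring lemma]\label{lem:wire}
For every $A$ there is $M_0=M_0(K,A)$ with the following property. Let $G$ be solid with side $N$, and let $H$ have an $A$-drawing $\psi$ in $[0,L]^3$, where $L\ge1$ and $M=N/L\ge M_0$. Then there are disjoint nonempty sets $B_u\subseteq V$, one for each vertex $u$ of $H$, such that $B_u$ is connected by firm edges, $\phi(B_u)$ lies within $C_AM$ of $M\psi(u)$, and a firm edge joins $B_u$ to $B_v$ for every edge $uv$ of $H$. If the drawing is dense, the sets can be chosen to partition $V$.
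\end{lemma}

\section{Radial Tree Preconditioners}\label{sec:radial}

In any spanning tree of a cube of side $\ell$, some edge must support about $\ell^2$ contacts. If their tree paths stay together for $\ell$ steps, the condition number is of order $\ell^3$. The paths should therefore fan out at once. A quadtree that splits at heights $1,2,4,\dots$ does this, but the argument below would then charge $\ell^2$ for each of $\log\ell$ scales. We remove the logarithm by letting a branch split early when it runs along a boundary created many scales before. Such branches are rare, so there is room for the extra wires.

\subsection{The Radial Tree}

Let $\ell=2^J$ with $J\ge1$. We identify a dyadic interval $I\subseteq[0,1]$ of depth $|I|\le J$ with its binary word. Let $\tau(I)$ be the length of the final run of equal digits in this word, with $\tau=0$ for the empty word. Define
\[
\mu(I)=\min(\tau(I),J-|I|),\qquad h(I)=|I|-\lfloor\mu(I)/5\rfloor,\qquad w(I)=2^{\mu(I)/2}.
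\]
For a dyadic square $S=I\times I'$, let $h(S)=\min(h(I),h(I'))$, and write $S^-$ for its parent. For $0\le j\le J$, let $\mathcal P_j$ be the set of maximal dyadic squares with $h\ge j$.

\begin{lemma}\label{lem:levels}
\leavevmode
\begin{enumerate}
\item We have $h(S)\ge h(S^-)$. The sets $\mathcal P_j$ are successively finer partitions of the unit square, and a member of $\mathcal P_j$ contains at most $16$ members of $\mathcal P_{j+1}$.
\item A square $I\times I'$ of depth $j$ is a union of at most $\max(w(I),w(I'))$ members of $\mathcal P_j$.
\item For $|I|=j$, we have $1\le w(I)\le\min(2^{j/2},2^{(J-j)/2})$ and, if $j<J$, $w(I0)+w(I1)\asymp w(I)$. Moreover, $\sum_{|I|=j}w(I)\asymp2^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Appending a digit raises $\mu$ by at most $1$. Hence $h$ does not decrease in one generation and increases in two. Since $h=J$ at depth $J$, this gives (1).

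Members of $\mathcal P_j$ have depth at least $j$. Suppose that one inside $I\times I'$ has depth $j+s$ with $s\ge1$. Its parent has $h<j$, so one side of the parent has $\mu\ge5s$. Deleting the last $s-1$ digits of that side leaves $I$ or $I'$, with $\mu\ge4s$. Thus $4^s\le\max(w(I),w(I'))$, which proves (2).

The bounds on $w(I)$ follow from its definition. The child that continues the final run has $\mu\ge\mu(I)-1$, which gives the comparison with the children. At most $2^{j-r+1}$ words of length $j$ have $\tau=r$, and $\sum_r2^{-r/2}$ converges.
\end{proof}

We now construct a tree $T^*$ with unit edge weights, drawn in the frustum
\[
F=\{(t,y,z):1\le t\le\ell,\ 0\le y,z\le t\}.
\]

\begin{enumerate}[label=\textbf{Step~\arabic*:},leftmargin=*]
\item \underline{Divide the frustum into tubes.}
At height $t=2^j$, divide $[0,2^j]$ into consecutive intervals, indexed in order by the words of length $j$, with lengths proportional to $w$. Each square $Q=I\times I'$ of depth $j$ thus receives a rectangle with sides $\asymp w(I)$ and $\asymp w(I')$. For $j<J$, let the tube $U_Q$ be the convex hull of this rectangle and the rectangles of the four children of $Q$. The tubes tile $F$. Their walls have bounded slope, so by Lemma~\ref{lem:levels}(3), rescaling each cross-section gives a uniformly bi-Lipschitz map from $U_Q$ to the box
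\[
[0,2^j]\times[0,w(I)]\times[0,w(I')].
\]
In particular, a ball of radius $R$ meets $O_R(1)$ tubes.

\item \underline{Place the nodes.}
Create a node $(j,S)$ for each $S\in\mathcal P_j$. Put it in the rectangle of the depth-$j$ square containing $S$. By Lemma~\ref{lem:levels}(2), the nodes in one rectangle can be placed at mutual distance at least $c$. The node with $j=0$ is the root $o$.

\item \underline{Draw the wires.}
Join $(j,S)$ to each $(j+1,S')$ with $S'\subseteq S$ by a wire through the tube $U_Q$, where $Q\supseteq S$ has depth $j$. This tube carries at most $16\max(w(I),w(I'))\le16\cdot2^{j/2}$ wires, so in the box we can give them distinct heights, at least $1/17$ apart. Each wire rises to its own height, crosses horizontally, and rises to its end. Subdivide each segment into the fewest possible edges of length at most $1$. A wire has $O(2^j)$ edges, and a unit ball meets $O(1)$ wires.

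\item \underline{Fill the tubes.}
Add the integer points of each box as new vertices. Connect them by a breadth-first tree of the grid, rooted at a point nearest to one of the nodes on the base of the box, and join that point to the node. This tree has depth $O(2^j)$.
\end{enumerate}

Assign each vertex $v$ to the square $Q(v)$ in whose tube it was drawn. A node of level $j<J$ is assigned to the tube above it, and a node of level $J$ to the tube below. A square of depth $j$ receives
\begin{equation}\label{eq:count}
O\bigl(2^jw(I)w(I')\bigr)=O(\ell)
\end{equation}
vertices.

The frustum is convex, with inradius and diameter $\asymp\ell$. Radial projection therefore gives a uniformly bi-Lipschitz map onto $[0,\ell]^3$. We obtain a dense $A$-drawing $\psi$ of $T^*$ in this cube, with $A$ an absolute constant.

\subsection{The Support of the Radial Tree}

\begin{lemma}\label{lem:radial}
Let $R\ge1$, and let $Z_R$ be the set of vertices drawn within distance $R$ of the boundary of the cube. For every function $x$ on $T^*$,
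\begin{align}
\sum_{|\psi(u)-\psi(v)|\le R}(x_u-x_v)^2&\le C_R\,\ell^2\mathcal E_{T^*}(x),\label{eq:inner}\\
\sum_{v\in Z_R}x_v^2&\le C_R\bigl(\ell^2\mathcal E_{T^*}(x)+\ell^{-1}\|x\|^2\bigr).\label{eq:outer}
\end{align}
\end{lemma}

\begin{proof}
We work in $F$, which changes $R$ by a constant factor, and write $\mathcal E=\mathcal E_{T^*}(x)$. For a dyadic square $S$, let $p(S)$ be the node of level $h(S)$ whose square contains $S$, and put $x_S=x_{p(S)}$.

The path from $p(S^-)$ to $p(S)$ consists of the wires ending at the nodes $(j,S)$ with $h(S^-)<j\le h(S)$. These paths are edge-disjoint for different $S$ and have $O(2^{h(S)})$ edges. If $\mathcal E_S$ is the energy on this path, then \eqref{eq:path} gives
\begin{equation}\label{eq:step}
(x_S-x_{S^-})^2\le C2^{h(S)}\mathcal E_S,\qquad \sum_S\mathcal E_S\le\mathcal E .
\end{equation}

We first compare each vertex with its square. Suppose $Q=Q(v)$ has depth $j$. The path from $p(Q)$ to $v$ has $O(2^j)$ edges. It uses only wires that end at nodes whose squares lie in $Q$, together with the filling of $U_Q$. Paths belonging to different squares of depth $j$ are therefore edge-disjoint. By \eqref{eq:count},
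\begin{equation}\label{eq:tube}
\sum_v(x_v-x_{Q(v)})^2\le\sum_{j<J}C\ell\,2^j\mathcal E\le C\ell^2\mathcal E .
\end{equation}

Next, let $Q$ and $Q'$ be squares of depth $j$ that share a side. Write $Q_k$ for the ancestor of $Q$ at depth $k$, and let $Q_i$ be the smallest common ancestor. In one coordinate, the words of $Q$ and $Q'$ have a common prefix of length $i$, followed by $011\cdots1$ and $100\cdots0$. For $i<k\le j$, a side of $Q_k$ thus has $\tau\ge k-i-1$, and
\[
\sum_{k=i+1}^j2^{h(Q_k)-k}\le2\sum_{k=i+1}^j2^{-\min(k-i-1,\,J-k)/5}\le C .
\]
By \eqref{eq:step} and the Cauchy--Schwarz inequality,
\[
(x_Q-x_{Q_i})^2\le C\sum_{k=i+1}^j2^k\mathcal E_{Q_k}.
\]
The same holds for $Q'$. It also holds with $i=0$ if $Q$ is a \emph{boundary square}, meaning that it touches the boundary of the unit square. In all cases $Q$ touches the boundary of $Q_k$, so a given square of depth $k$ occurs in $O(2^{j-k})$ of these estimates. The estimates at depth $j$ therefore sum to at most $C2^j\mathcal E$.

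Let $\mathcal D$ be the bounded-degree graph that joins each square to its parent and to the squares of the same depth sharing a side with it. Summing over $j$, and using \eqref{eq:step} for the parent edges, we obtain
\begin{equation}\label{eq:squares}
\sum_{QQ'\in\mathcal D}(x_Q-x_{Q'})^2+\sum_{Q\text{ boundary}}(x_Q-x_o)^2\le C\ell\,\mathcal E .
\end{equation}

Tubes that touch have squares at distance at most $3$ in $\mathcal D$. If $u$ and $v$ are within distance $R$, the segment between them meets $O_R(1)$ tubes, so $Q(u)$ and $Q(v)$ are $O_R(1)$ steps apart. Each vertex belongs to $O_R(1)$ such pairs, and each square to $O_R(\ell)$. Now \eqref{eq:tube} and \eqref{eq:squares} give \eqref{eq:inner}.

For \eqref{eq:outer}, we use different weights in the Cauchy--Schwarz inequality. Since $h(Q_k)\le k$, every square $Q$ of depth $j$ satisfies $(x_Q-x_o)^2\le C\sum_{k=1}^j4^k\mathcal E_{Q_k}$. A square of depth $k$ has $4^{j-k}$ descendants of depth $j$. Summing over all squares gives
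\begin{equation}\label{eq:root}
\sum_Q(x_Q-x_o)^2\le C\ell^2\mathcal E .
\end{equation}
With \eqref{eq:count} and \eqref{eq:tube}, this implies $\sum_v(x_v-x_o)^2\le C\ell^3\mathcal E$. There are $\asymp\ell^3$ vertices, so
\begin{equation}\label{eq:mean}
\ell^2x_o^2\le C\ell^{-1}\|x\|^2+C\ell^2\mathcal E .
\end{equation}

If $v$ is within $R$ of a lateral face of $F$, then $Q(v)$ is $O_R(1)$ steps from a boundary square. By \eqref{eq:count}, \eqref{eq:tube}, and \eqref{eq:squares}, the sum of $(x_v-x_o)^2$ over these vertices is at most $C_R\ell^2\mathcal E$. Tubes near the top or bottom face have $J-j=O_R(1)$ or $j=O_R(1)$, and hence widths $O_R(1)$. Each square therefore has only $O_R(1)$ vertices within $R$ of these two faces, and \eqref{eq:tube} and \eqref{eq:root} give the same bound for them. Finally, $|Z_R|=O_R(\ell^2)$, so \eqref{eq:mean} yields \eqref{eq:outer}.
\end{proof}

\subsection{Preconditioning Solid Packings}

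It remains to tile the packing with radial trees. Larger tiles weaken \eqref{eq:inner}, while smaller tiles leave more contacts to be supported by the substrate.

\begin{theorem}\label{thm:solid}
Every solid packing has a spanning tree $T$ with
\[
\Lambda(T)\le C\kappa\min(n,\rho)^{2/3}.
\]
It also has a spanning tree with $\mathcal E_T\le\mathcal E_G\le Cn^{2/3}\mathcal E_T$.
\end{theorem}

\begin{proof}
Let $H$ consist of $q^3$ translated copies of $T^*$, one in each cube of side $\ell$ in $[0,q\ell]^3$. This is a dense drawing with an absolute constant. Let $M_0$ be given by Lemma~\ref{lem:wire}. We may assume $N\ge2M_0$, since otherwise $n$ is bounded and any tree of firm edges will do. For any power of two $\ell\in[2,N/M_0]$, take $q=\lfloor N/(M_0\ell)\rfloor$. Then $M=N/(q\ell)\in[M_0,2M_0]$, and the lemma partitions $V$ into sets $B_u$ of bounded size.

Form a forest $T$ from a firm spanning tree of each $B_u$ and one firm edge for each edge of $H$. Given $x$, let $y_u$ be its value at a fixed cell of $B_u$. Then $\|y\|\le\|x\|$ and
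\[
\mathcal E_H(y)+\sum_u\sum_{i\in B_u}(x_i-y_u)^2\le C\mathcal E_T(x).
\]
Every contact joins sets $B_u$ and $B_v$ with $|\psi(u)-\psi(v)|\le R$, where $R=O(1)$. If $u$ and $v$ belong to the same copy of $T^*$, we apply \eqref{eq:inner}. Otherwise both are within $R$ of the boundaries of their cubes, and we apply $(y_u-y_v)^2\le2y_u^2+2y_v^2$ and \eqref{eq:outer}. Hence
\[
\mathcal E_G(x)\le C\ell^2\mathcal E_T(x)+C\ell^{-1}\|x\|^2,
\]
and the last term is absent if $q=1$.

The largest admissible $\ell$ has $q=1$. This proves the second statement and, by Lemma~\ref{lem:scalar}, the first when $\rho\ge n$. If $\rho<n$, choose an admissible $\ell\asymp\rho^{1/3}$. Lemma~\ref{lem:scalar} gives $\Lambda(T)\le C\kappa\max(\ell^2,\rho/\ell)\le C\kappa\rho^{2/3}$.
\end{proof}

\section{Support Graphs for Arbitrary Packings}\label{sec:general}

A general packing may have voids and arbitrarily small contacts, so there may be no room for a radial tree. We instead divide it into clusters of small radius. The difficulty is that a small cluster can have a large boundary, which its own substrate friction cannot support. We pass this excess load to nearby clusters without creating cycles.

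We use the following result of Elkin, Emek, Spielman, and Teng \cite[Theorem~3.4]{EEST}. A connected weighted graph with $m$ edges and a given root has a spanning tree whose radius from the root is at most $2\sqrt e$ times that of the graph and whose total stretch is $O(m\log^3 2m)$.

\begin{lemma}\label{lem:general}
For every packing and every $s\ge2$, there is a spanning forest $T$ such that, for all $x$,
\[
\mathcal E_G(x)\le Cs^3(\log s)^8\,\mathcal E_T(x)+Cs^{-1}\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Edges with $a_e<1/s$ contribute at most $2\Delta s^{-1}\|x\|^2$, and we delete them. The remaining edges have lengths in $[1,s]$.

\emph{Clusters.} Pick a cell, and let $B_t$ be the ball of radius $t$ around it in the current graph. By cubic growth, some integer $q=O(\log s)$ satisfies $|B_{(q+1)s}|\le2|B_{qs}|$. An edge $e$ lies in $\partial B_t$ for a set of radii of measure at most $1/a_e$, so
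\[
\int_{qs}^{(q+1)s}a(\partial B_t)\,dt\le\Delta|B_{(q+1)s}|\le2\Delta|B_{qs}| .
\]
Choose $t$ in this range with $a(\partial B_t)\le2\Delta|B_t|/s$, remove $B_t$ as a cluster, and repeat. Every cluster has intrinsic radius at most $r=Cs\log s$. For a family $\mathcal A$ of clusters, let $\vol\mathcal A$ be its number of cells. Charging each edge to the cluster removed first shows that the edges between distinct members of $\mathcal A$ have total area at most $2\Delta\vol\mathcal A/s$.

\emph{Layers.} Let $\mathcal A_0$ contain all clusters. Let $\mathcal A_{t+1}$ contain those $S\in\mathcal A_t$ whose edges to other members of $\mathcal A_t$ have total area greater than $8\Delta|S|/s$. Fix a cluster $S$, and let $\mathcal B_q$ be the set of clusters within $q$ steps of it in the adjacency graph of clusters. The preceding bound, applied to $\mathcal A_t\cap\mathcal B_{q+1}$, gives
\[
\vol(\mathcal A_t\cap\mathcal B_{q+1})\ge2\vol(\mathcal A_{t+1}\cap\mathcal B_q).
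\]
If $S\in\mathcal A_t$, it follows that $2^t\le\vol\mathcal B_t\le C((t+1)r)^3$, so $t=O(\log s)$. Define the layer of $S$ as the last $t$ with $S\in\mathcal A_t$. The edges from $S$ to other clusters in the same or a higher layer have total area at most $8\Delta|S|/s$.

\emph{Loads.} Give each cell $i$ a load $b_i$ equal to the area of its edges to other clusters. Across each edge $e$ between different layers, send load $a_e$ from the higher cluster to the lower one. Cluster $S$ then holds at most $16\Delta|S|/s$.

Suppose the edges carrying positive flow contain an undirected cycle in the multigraph of clusters. Add a circulation around it, in a direction that decreases some flow, until one flow vanishes. This keeps all flows nonnegative and preserves the final loads. Repeating, we reach a flow whose support is a forest on the clusters. Every flow still points to a lower layer, so directed paths have $O(\log s)$ edges.

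\emph{The forest.} Let $T$ consist of these edges and the tree of \cite{EEST} in each cluster. A cluster has $O(r^3)$ cells, so by \eqref{eq:path} the contacts inside clusters have total energy at most $Cs^3(\log s)^6\mathcal E_T(x)$.

Decompose the flow into directed paths, and spread the final load of each cluster uniformly over its cells. This gives numbers $\pi(i,j)\ge0$ with
\[
\sum_j\pi(i,j)=b_i,\qquad\sum_i\pi(i,j)\le16\Delta/s,
\]
such that $\pi(i,j)>0$ implies $d_T(i,j)\le D=Cs(\log s)^2$. Any load passing through a given tree edge ends within distance $D$ of it, so the total through that edge is at most $CD^3/s$. By \eqref{eq:path},
\[
\sum_ib_ix_i^2\le2\sum_{i,j}\pi(i,j)\bigl(x_j^2+(x_i-x_j)^2\bigr)\le\frac Cs\|x\|^2+\frac{CD^4}{s}\mathcal E_T(x).
\]
The contacts between clusters have energy at most $2\sum_ib_ix_i^2$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
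Every packing has a spanning tree $T$ with $\Lambda(T)\le C\kappa\rho^{3/4}\log^2(2\rho)$.
\end{theorem}

\begin{proof}
For large $\rho$, apply Lemmas~\ref{lem:general} and~\ref{lem:scalar} with $s=\rho^{1/4}/\log^2\rho$. For bounded $\rho$, use $\Lambda\le C\kappa\rho$.
\end{proof}

\section{Analytical Benchmarks}\label{sec:bench}

We now compare these upper bounds with what other preconditioners can achieve. We first consider all zero-fill patterns, then the MST and low-stretch trees, and finally a packing on which the exponent $3/4$ is necessary.

\subsection{Preconditioners Without Fill}

A graph is \emph{zero-fill} if its vertices can be ordered so that the later neighbors of each vertex form a clique. These are the chordal graphs, and they include forests. It is asked in \cite{SB} whether a tree can be usefully augmented without creating fill. For solid packings and bounded $\kappa$, the next theorem shows that this gains at most a constant factor over the best tree, even if all matrix entries may be chosen freely.

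\begin{theorem}\label{thm:fill}
Let $G$ be solid and $k=\min(n,\rho)$. Let $P$ be any symmetric positive definite block matrix whose nonzero off-diagonal blocks lie on a zero-fill subgraph $H$ of $G$ and on at most $n/k$ further pairs of cells. Then $P^{-1}\Gamma$ has condition number at least $ck^{2/3}$.
\end{theorem}

\begin{proof}
We may assume $k\ge4$. Define the parent of a vertex to be its first later neighbor in $H$. If $z$ is another later neighbor, then $z$ is also a later neighbor of the parent. By iteration, every edge of $H$ joins a vertex $u$ to an ancestor $z$, and $z$ is adjacent to every vertex between them in this rooted forest.

Repeatedly cut off a minimal subtree with at least $k/(4\Delta)$ vertices, and keep the leftover trees as further parts. There are at most $4\Delta n/k$ cuts, and each part has at most $1+k/4\le k/2$ vertices. An edge of $H$ between different parts has an endpoint adjacent to the root of a subtree that was cut off. Hence only $O(n/k)$ nonzero blocks of $P$ join different parts.

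Scale $P$ so that $P\preceq\Gamma\preceq\lambda P$, where $\lambda$ is the condition number. Sum both forms over the fields $\mathbf x=1_S\otimes\mathbf e_b$, for all parts $S$ and $b=1,2,3$. Lemma~\ref{lem:iso} gives
\[
\sum\mathbf x^T\Gamma\mathbf x\ge\gmax\sum_Sa(\partial S)\ge c\gmax nk^{-1/3}.
\]
Each block of $P$ has norm at most $\|\Gamma\|\le C\gmax$. Summing below over ordered pairs $i,j$ in different parts, we have
\[
\sum\mathbf x^TP\mathbf x=\sum_b(1_V\otimes\mathbf e_b)^TP(1_V\otimes\mathbf e_b)-\sum_{i,j}\tr P_{ij}\le3\gmed n+C\gmax n/k .
\]
Since $\gmed\le\gmax/k$, the ratio of the two sums is at least $ck^{2/3}$.
\end{proof}

\subsection{Close Packings and the Maximum Spanning Tree}

The benchmarks in \cite{SB} have $\gamma_\perp>\gamma_\parallel$. In this regime, the factor $\kappa$ in Theorem~\ref{thm:solid} is also necessary. As in \cite{SB}, an MST maximizes the total contact area. A \emph{layer} of a close packing is a set of cells with the same $z_3$.

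\begin{theorem}\label{thm:close}
Let $G$ be a close packing and $\gamma_\perp\ge\gamma_\parallel$. Every spanning tree has $\Lambda(T)\ge c\kappa\min(n,\rho)^{2/3}$. If all contacts within layers have larger area than all contacts between layers, then every MST has $\Lambda(T)\ge c\kappa\min(n^{2/3},\rho)$.
\end{theorem}

\begin{proof}
Every contact lies in a triangle of contacts. In lattice coordinates, $\{z,z+\mathbf e_1\}$ is completed by $z+\mathbf e_2$ or $z+\mathbf e_1-\mathbf e_2$, the other axes are similar, and $\{z+\mathbf e_i,z+\mathbf e_j\}$ is completed by $z$. The angles of these triangles lie between $50^\circ$ and $70^\circ$.

Let $S$ be a component of $T-e$, and take $\mathbf x=1_S\otimes\mathbf u_e$. Then $\mathbf x^T\Gamma_T\mathbf x\le\gmin(1+|S|/\rho)$. A triangle containing an edge of $\partial S$ contains two such edges. One of them makes an angle of at least $25^\circ$ with the line of $\mathbf u_e$, and so contributes at least $c\gmax$ to $\mathbf x^T\Gamma\mathbf x$. Each edge lies in $O(1)$ triangles, so
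\[
\Lambda(T)\ge c\kappa\,\frac{|\partial S|}{1+|S|/\rho}.
\]
For the first claim, let $k=\min(n,\rho)$, root $T$, and take a minimal subtree $S$ with at least $k/48$ cells. As $\Delta\le12$ and $n\ge8$, we have $|S|\le1+k/4\le n/2$, and Lemma~\ref{lem:iso} applies. For the second, an MST contains a spanning tree of each layer and exactly one edge between consecutive layers. Take $S$ to be the bottom layer, for which $|\partial S|\ge|S|=n^{2/3}$.
\end{proof}

An arbitrarily small separation of the layers produces such contact areas. Once $n\ge\rho^{3/2}$, the MST then has the same order $\kappa\rho$ as the unpreconditioned system, while the best tree has order $\kappa\rho^{2/3}$.

\subsection{Low-Stretch Trees}

The next result shows that a tree cannot have both low stretch and a nearly optimal condition number when $\rho$ is at least a fixed positive power of $n$.

\begin{theorem}\label{thm:stretch}
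If a spanning tree $T$ of the cubic lattice has average stretch $\sigma$, then
\[
\Lambda(T)\ge c\,\sigma^{-6}\min(n,\rho^{3/4}).
\]
\end{theorem}

\begin{proof}
We choose a large constant $D$, small constants $\eta_1,\eta_2,\eta_3$, and a large constant $C_1$, in this order. Put
\[
\ell=\lfloor\eta_1\min(N,\rho^{1/4})\rfloor,\qquad k=(\eta_2\ell/\sigma)^3,\qquad r=\eta_3\ell/\sigma^{3/2},
\]
with $D\ell^3\le n/2$. We may assume $\ell\ge C_1\sigma^2$, since $\Lambda\ge1$. In particular, $r\ge1$.

Root $T$, and repeatedly delete a lowest vertex whose remaining subtree has more than $D\ell^3$ vertices, setting that subtree aside. This gives a nonempty set $X$ with $|X|\le n/(D\ell^3)$ such that each component $Z$ of $T-X$ has at most $D\ell^3$ vertices. For $t=1,\dots,\ell$, consider the subforest induced on $\{v:d_T(v,X)\ge t\}$. Let $U_t$ be the union of its components with at least $k$ vertices. The sets $U_t$ decrease with $t$.

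We claim that $|U_\ell|\ge n/4$. Partition the lattice into boxes with sides between $\ell$ and $2\ell$. For large $D$, the boxes at lattice distance greater than $2\ell$ from $X$ contain at least $n/2$ vertices. If the claim fails, $n/4$ of these lie in components of size less than $k$ of the subforest with $t=\ell$. Lemma~\ref{lem:iso}, applied within each such box, gives $cnk^{-1/3}$ lattice edges between different components. Their tree paths come within distance $\ell$ of $X$, so each has stretch at least $\ell$. Thus $3n\sigma\ge cn\ell k^{-1/3}=cn\sigma/\eta_2$, which is false for small $\eta_2$.

Let $X_t$ be the set of tree edges leaving $U_t$. Each joins distance $t$ from $X$ to distance $t-1$, so these sets are disjoint. Contract the components of $U_t$ and of $\{v:d_T(v,X)<t\}$. The edges of $X_t$ then form a forest on at most $n/k+|X|\le2n/k$ vertices. Hence the functions $f_Z=\ell^{-1}\sum_t1_{U_t\cap Z}$ satisfy
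\begin{equation}\label{eq:den}
\sum_Z\bigl(\mathcal E_T(f_Z)+\|f_Z\|^2/\rho\bigr)\le\frac{2n}{k\ell}+\frac n\rho\le\frac{Cn\sigma^3}{\ell^4}.
\end{equation}

Call an edge long if its stretch is at least $r$. There are at most $3n\sigma/r$ long edges. Fix $t$, and let $B$ be the union of the lattice cubes of radius $\lceil r\rceil$ centered at the endpoints of $X_t$. The tree path of an edge in $\partial(U_t\cap Z)$ meets $X_t$, so the edge is long unless it lies in $B$.

We have $|B|\le Cr^3n/k$ and $|\partial B|\le Cr^2n/k=C\eta_3^2\eta_2^{-3}n/\ell$. For small $\eta_3$, the disjoint sets $(U_t\cap Z)\setminus B$ therefore contain at least $n/8$ vertices in total. By Lemma~\ref{lem:iso}, their boundaries have total size at least $cn/\ell$, with $c$ independent of $\eta_3$. We take $\eta_3$ so small that $\partial B$ accounts for at most half of this. Thus, summed over $Z$, the sets $\partial(U_t\cap Z)$ contain at least $cn/\ell$ long edges.

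Since the $U_t$ are nested, averaging over $t$ gives
\[
\sum_Z\sum_{uv\text{ long}}|f_Z(u)-f_Z(v)|\ge cn/\ell .
\]
Each edge contributes for at most two $Z$. By the Cauchy--Schwarz inequality,
\[
\sum_Z\mathcal E_G(f_Z)\ge c\,\frac{(n/\ell)^2}{n\sigma/r}\ge\frac{cn}{\ell\sigma^{5/2}} .
\]
Lemma~\ref{lem:scalar} and \eqref{eq:den} give $\Lambda(T)\ge c\ell^3\sigma^{-11/2}$, which suffices because $\sigma\ge1$.
\end{proof}

Taking $\kappa=1$ and $\rho\ge n^{4/3}$ in Theorems~\ref{thm:fill} and~\ref{thm:stretch} gives lower bounds for the unshifted Laplacian, since a common shift can only reduce the condition number. Together with Theorem~\ref{thm:solid}, they show that the best spanning tree of the cubic grid has condition number $\Theta(n^{2/3})$, and that a tree of average stretch $\sigma$ has condition number $\Omega(n/\sigma^6)$.

\subsection{Porous Packings}

Our last configuration is an expander laid out in space in the manner of Kolmogorov and Barzdin \cite{KB}.

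\begin{theorem}\label{thm:porous}
For every $\rho\ge1$ and $n\ge C\rho^{3/4}$, there is a connected induced subgraph of $\mathbb Z^3$ with $n$ cells and unit areas in which every spanning tree has $\Lambda(T)\ge c\rho^{3/4}$.
\end{theorem}

\begin{proof}
We may assume that $s=\lceil\rho^{1/4}\rceil$ is large. Let $Y$ be a $3$-regular graph on $2s^2$ vertices in which every set $S$ of at most half the vertices has $|\partial S|\ge c|S|$ \cite{Bol}. Place its vertices at distinct points of $\{1,\dots,2s\}^2\times\{0\}$, and orient its edges arbitrarily. Draw an edge from $(y,z,0)$ to $(y',z',0)$ by rising to a height $t$, moving to $(y',z,t)$ and then to $(y',z',t)$, and descending. Choose integer heights in $(s,14s]$ greedily, so that edges with the same $z$ or the same $y'$ receive different heights. This is possible because each edge conflicts with fewer than $12s$ others.

Subdividing at integer points gives an $O(1)$-drawing, in a cube of side $O(s)$, of a subdivision of $Y$ whose paths have at least $s$ edges. By Lemma~\ref{lem:wire}, this subdivision is a minor of a cubic lattice of side $O(s)$. Its degrees are at most $3$, so the lattice contains a further subdivision as a subgraph. Double all coordinates and add the midpoints of the edges of this subgraph. The result is an induced subgraph $G_0$ of $\mathbb Z^3$ with $O(s^3)$ vertices. To reach $n$ cells, attach a straight path pointing outward from a vertex $v_0$ with largest first coordinate.

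A spanning tree $T$ omits at most one edge from each subdivided edge of $Y$, and the subdivided edges that it keeps whole form a spanning tree of $Y$. One edge of the latter tree leaves at least a quarter of the vertices of $Y$ on each side. Let $f$ increase linearly from $0$ to $1$ along the corresponding path and be constant along all other edges of $T$. Subtract $f(v_0)$, so that $f$ vanishes outside $G_0$. Then $\mathcal E_T(f)\le1/s$ and $\|f\|^2\le Cs^3$. Every other edge of $Y$ across the cut contributes a jump of size $1$, so $\mathcal E_G(f)\ge cs^2$. Since $\rho\ge s^4/16$, Lemma~\ref{lem:scalar} gives $\Lambda(T)\ge cs^3$.
\end{proof}

\section{Discussion}\label{sec:disc}

Substrate friction makes the quality of a tree preconditioner independent of the number of cells, and the best exponent of $\rho$ depends on the geometry. It is $2/3$ for solid packings and $3/4$ in the worst case. On a large solid packing, the radial tree lowers the standard conjugate gradient estimate from $O(\sqrt\kappa\,\rho^{1/2})$ to $O(\sqrt\kappa\,\rho^{1/3})$ iterations, each of linear cost. Neither maximizing contact area nor minimizing stretch attains the optimal condition number in general.

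Several ingredients come from earlier work. The lower bound $n^{2/3}$ for trees in the grid is the familiar bound on spanning tree congestion \cite{CO}. Congestion tests only indicator functions, and Theorem~\ref{thm:solid} shows that one tree meets this bound for all functions. Trees that branch at geometrically growing distances were used by Doyle and Snell \cite{DS} to prove the transience of $\mathbb Z^3$. What we add is the early splitting and the control of contacts between branches. The wiring lemma is a version of the passage from coarse to thick embeddings of Barrett and Hume \cite{BHu}, which builds on \cite{KB}. Section~\ref{sec:general} uses the ball growing of Awerbuch \cite{Awe} and the layering of Barenboim and Elkin \cite{BE}.

The results have several limitations. They concern condition numbers, and the lower bounds are not lower bounds on iteration counts. Indeed, Spielman and Woo \cite{SW} show that low-stretch trees need only about $m^{1/3}$ iterations, up to logarithms, because few of their eigenvalues are large. Our constants are not optimized and we report no experiments, so the bounds do not contradict the speedups measured for the MST in \cite{SB}. Preconditioners with auxiliary vertices \cite{Gre} or recursive structure \cite{ST} lie outside the class studied here and can be asymptotically better.

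Three questions remain. We do not know whether the factor $\log^2\rho$ in Theorem~\ref{thm:general} can be removed. We have shown that the factor $\kappa$ is necessary only for trees that keep their physical weights, and only on close packings with $\gamma_\perp\ge\gamma_\parallel$, so reweighting may reduce it. Finally, it would be useful to find a simple traversal of the collision graph that produces radial branching with small constants.

\appendix

\section{Geometry of Solid Packings}\label{app}

For each point $p\in[0,N]^3$, fix a cell $\nu(p)$ with $|\phi(\nu(p))-p|\le K$.

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Assume that $S$ is nonempty, and let $\beta\ge1$ be the number of firm edges in $\partial S$. Let $S'$ be the set of integer points $p$ of the cube with $\nu(p)\in S$. Each grid edge leaving $S'$ gives a firm path of bounded length that crosses $\partial S$. Thus $|\partial S'|\le C\beta$.

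Associate with each cell $i$ an integer point $p$ of the cube nearest to $\phi(i)$. Each $p$ is used $O(1)$ times. If $i$ and $\nu(p)$ lie on different sides of $S$, then $i$ is within a bounded number of steps of a firm edge of $\partial S$. Hence $|S|\le C(|S'|+\beta)$, and the same holds for the complements. The grid satisfies $|\partial S'|\ge c\min(|S'|,|S'^c|)^{2/3}$ \cite{BL}. Since $|S|\le n/2$, we obtain $|S|\le C(\beta^{3/2}+\beta)\le C\beta^{3/2}$, and $a(\partial S)\ge\beta/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wire}]
Constants may depend on $A$. Move the vertices of $H$ one at a time, each by at most $1$ and within the cube. Keep each vertex at distance at least $\delta$ from the affine hull of any three or fewer earlier vertices that were originally within $2A+10$ of it. There are $O(1)$ such hulls, and they exclude a volume $O(\delta)$, so a constant $\delta>0$ is possible. For four or fewer mutually nearby vertices $p_i$, listed in order of placement, the vectors $p_i-p_1$ have a triangular Gram--Schmidt factor with bounded entries and diagonal at least $\delta$. Consequently,
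\begin{equation}\label{eq:position}
\Bigl|\sum t_ip_i\Bigr|\ge c\max|t_i|\qquad\text{whenever }\sum t_i=0 .
\end{equation}

Draw the edges as segments and divide each into thirds. Let $\Sigma_e$ be the middle third of $e$, and let $\Sigma_u$ consist of $u$ and the thirds incident to it. Take points from two of these sets, other than a pair $\Sigma_u,\Sigma_e$ with $u\in e$. Their barycentric coordinates differ by at least $1/3$ at some vertex. If the points are within distance $1$, then \eqref{eq:position} applies. Thus the sets are at distance at least $c$.

For each such set $\Sigma$, let $\mathcal N(\Sigma)$ be the union of short firm paths between $\nu(p)$ and $\nu(q)$, over all $p,q\in M\Sigma$ with $|p-q|\le1$. It is connected by firm edges, and its image under $\phi$ lies within $O(1)$ of $M\Sigma$. For large $M_0$, these sets are disjoint, except that $\mathcal N(\Sigma_u)$ meets $\mathcal N(\Sigma_e)$ when $u\in e$.

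Start with $B_u=\mathcal N(\Sigma_u)$. For each $e=uv$, take a shortest firm path in $\mathcal N(\Sigma_e)$ from $\mathcal N(\Sigma_u)$ to $\mathcal N(\Sigma_v)$, and add its interior to $B_u$. The resulting sets have the stated properties. If the drawing is dense, every cell is within $O(M)$ firm steps of one of them, and a simultaneous breadth-first search along firm edges extends them to a partition.
\end{proof}

\end{document}
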